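# Consistent Low-Rank Adaptation of Deep Neural Networks: A Corner Moment Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) fine-tunes a network by adding a low-rank matrix to each layer. We give a non-iterative estimator that recovers the adapters of **all layers** of a leaky-ReLU network of **any fixed depth** from noisy i.i.d. examples. For fixed depth and rank, its sample size and running time are polynomial in the network size, the inverse accuracy and explicit conditioning parameters. A scalar response suffices. The input law is unknown and only needs a small Gaussian component. The adapters may be as large as the pre-trained weights, and need not satisfy any projection or orthogonality condition. We assume a deterministic rank condition on the pre-trained network, a small random perturbation of the trainable parameters, and enough data near intersections of activation boundaries. The method exploits the linear dependence of any $r+1$ rows of a rank-$r$ adapter. This dependence yields a computable oscillating weight that takes over the role of the score function in Stein's lemma.

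## 1 Introduction

Low-Rank Adaptation (Hu et al., 2022) keeps a pre-trained network frozen and learns a low-rank correction to each weight matrix. Statistically, this is a nonlinear regression problem in which most of the parameters are known. The basic question is whether that knowledge allows the rest to be estimated consistently and efficiently.

Our starting point is Anonymous (n.d.), which derives a closed-form LoRA estimator from the second-order Stein identity. It has three restrictions. The network has two layers. The input density must be known. Finally, consistency requires *projection adaptation*, meaning that the first-layer update only deletes input directions. If the adapted first layer has full column rank, as is typical for a wide hidden layer, the first-layer estimator tends to zero whatever the true update is. That paper suggests that deeper networks could be treated given the score functions of the hidden activations.

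Other guarantees are also shallow or local. Jang et al. (2024) work in the kernel regime. The closest result, by Dayi & Chen (2024), shows that online SGD learns a random rank-one update of a two-layer network with Gaussian inputs. The update direction must be orthogonal to all pre-trained features, and general algorithms are left open. Later work treats single-index models (Nwemadji et al., 2026), a single attention head (Duranthon et al., 2026), and one new neuron in a two-layer network (Boursier & Flammarion, 2026). Che et al. (2026) recover deep adapters numerically from chosen prompts. For learning from scratch, polynomial-time methods exist for non-degenerate two-layer networks (Janzamin et al., 2015; Awasthi et al., 2021). The algorithm of Chen et al. (2022) for deeper networks is exponential in the network size, and hardness results are known at depth three (Daniely et al., 2023).

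We remove all three restrictions. Take $r+1$ neurons in one layer. Some linear combination of their adapted pre-activations does not involve the adapter, so it can be computed from the pre-trained weights. A high-frequency wave in this combination averages out everywhere except at the *corner* where all $r+1$ neurons switch at once. Moments weighted by the wave reveal the corner, and two corners sharing one neuron reveal that neuron. The main difficulty is that the unknown upper layers put a signed weight on the corner, which could cancel. We prove that it does not.

Several ingredients have precedents. Kinks underlie query-based extraction (Rolnick & Kording, 2020; Carlini et al., 2020) and identifiability theory (Phuong & Lampert, 2020). Goel & Panigrahy (2019) correlate labels with singular functions of a candidate direction, and Liu (2025) locates features through Fourier mass using queries. Our corner identity is a version of the classical asymptotics for Fourier transforms of polyhedra. The proof of non-cancellation adapts the independent-copies argument used for sublevel sets by Carbery et al. (1999).

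Our contributions are as follows.

1. **A non-iterative, score-free estimator for deep LoRA.** It uses empirical moments, a scan over an $(r+1)$-dimensional grid, eigenvectors and linear regression.
2. **Polynomial-time recovery of every adapter.** To our knowledge, this is the first such guarantee for LoRA in deep piecewise-linear networks with noisy passive data, outside the kernel regime.
3. **Consistency without projection adaptation.** For two-layer networks, and for deep networks with non-increasing widths, almost every adapter is recovered at a polynomial rate whose exponent does not depend on the dimension.

## 2 Problem Setup

Fix a depth $L\ge2$, a rank $r\ge1$ and widths $k_0,\dots,k_L$. We observe $n$ independent copies of $(X,Y)$, where
$$
h^0=X,\qquad z^\ell=(W_\ell+\Delta_\ell)h^{\ell-1}+b_\ell,\qquad h^\ell=a(z^\ell),\qquad Y=z^L+\epsilon. \tag{1}
$$
The activation is $a(z)=\max(z,\alpha z)$ with known $\alpha\in(0,1)$. For $L=2$ we also allow ReLU, $\alpha=0$. The prior weights $W_\ell$ are known. The biases $b_\ell$ and the adapters $\Delta_\ell=U_\ell V_\ell^T$ are unknown, where $U_\ell$ and $V_\ell$ have $r$ columns.

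One parameter $\Gamma\ge2$ measures size and conditioning. It bounds $\sum_\ell k_\ell$, each $\|W_\ell\|_{op}$, $1/(1-\alpha)$ and, if $L>2$, $1/\alpha$. Exceptional adapters are excluded as in smoothed analysis (Spielman & Teng, 2004).

**Assumption 2.1** (Generic adaptation). *The vector $\theta=(U_\ell,V_\ell,b_\ell)_{\ell\le L}$ equals $\bar\theta+\tau G$, where $G$ is standard Gaussian, $\|\bar\theta\|\le\Gamma$ and $1/\Gamma\le\tau\le1$.*

The centre $\bar\theta$ may depend arbitrarily on the prior network and on the input law. The prior weights are not perturbed.

**Notation:** Put $s=r+1$. For a hidden layer $\ell$, let $u=(h^{\ell-1},1)$. Let $w_j$ and $w_j^*$ be the $j$-th rows of $W_\ell$ and $W_\ell+\Delta_\ell$, and let $\tilde w_j=(w_j^*,b_{\ell,j})$, so that $z_j^\ell=\tilde w_j\cdot u$. The letter $S$ denotes a set of $s$ neurons of this layer, $z_S$ their pre-activations, and $\mathcal W_S=\operatorname{span}\{\tilde w_j:j\in S\}$. We write $\mathbb E$ for expectation over $(X,\epsilon)$, $\widehat{\mathbb E}$ for the sample mean, and $\mathcal R_r$ for best rank-$r$ approximation. Finally, $x\lesssim y$ means $x\le\Gamma^Cy$ with $C$ depending only on $(L,r)$.

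## 3 Model Estimation with Corner Moments

The rows of $U_\ell$ indexed by $S$ satisfy a linear relation with coefficients $c=(c_j)_{j\in S}$. Therefore
$$
\sum_{j\in S}c_jw_j^*=\sum_{j\in S}c_jw_j. \tag{2}
$$
Once $c$ has been guessed, $c\cdot z_S$ is a known function of $h^{\ell-1}$ up to an additive constant. The next lemma describes what a wave in this function measures.

Call $F:\mathbb R^s\to\mathbb C$ *regular* if it is continuous and agrees with a Schwartz function $F_\varsigma$ on each closed orthant, indexed by $\varsigma\in\{\pm1\}^s$. With derivatives taken inside the orthants, set
$$
\|F\|_*=\max_{|\beta|\le2s+1}\int|\partial^\beta F|,\qquad 
\mathcal J(F)=\sum_\varsigma\Big(\prod_j\varsigma_j\Big)\partial_1\cdots\partial_sF_\varsigma(0).
$$

**Lemma 3.1** (Corner identity). *If $F$ is regular and $\min_j|\lambda_j|\ge\omega>0$, then*
$$
\Big|\prod_j(\mathrm i\lambda_j)^2\int F(z)e^{\mathrm i\lambda\cdot z}\,dz-\mathcal J(F)\Big|\le\frac{2^{s+1}\|F\|_*}{\omega}.
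$$
*Moreover, $|\mathcal J(F)|\le\|F\|_*$, $\ \mathcal J(z_jF)=0$, and $\mathcal J\big((\sum_ja(z_j))^sF\big)=s!(1-\alpha)^sF(0)$.*

The identity $\mathcal J(z_jF)=0$ suggests that $\tilde w_j$ is nearly a null vector of suitably weighted moments of $u$. Suppose the layers below $\ell$ have been estimated, giving features $\hat h$ and $\hat u=(\hat h,1)$. Let $\omega=\omega_\ell$ be a frequency and $d_\ell=(2s+2L)^{L-\ell}$. For $s\le p\le s+L-2$, define
$$
\widehat M_{S,c,p}=\prod_{j\in S}(\mathrm i\omega c_j)^2\;\widehat{\mathbb E}\Big[Y_1^p\,e^{\mathrm i\omega\sum_{j\in S}c_jw_j\cdot\hat h}\;\hat u\,\big(\hat u^{\otimes(d_\ell-1)}\big)^T\Big],
\qquad
\widehat H_{S,c}=\operatorname{Re}\sum_p\widehat M_{S,c,p}\widehat M_{S,c,p}^*. \tag{3}
$$
Here $Y_1$ is the first response coordinate, and $c$ ranges over a grid of mesh $\omega^{-2s-3}$ in $\{c:1\le|c_j|\le K\}$.

Let $\hat c_S$ maximize the $(s+1)$-th smallest eigenvalue of $\widehat H_{S,c}$. For each neuron $i$, put
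$$
\hat v_i=\text{a unit eigenvector of }\sum_{S\ni i}\widehat H_{S,\hat c_S}\text{ for its smallest eigenvalue}. \tag{4}
$$
This estimates $\tilde w_i$ up to sign and scale, and (2) determines both. Let $\hat m_j$ be $\hat v_j$ without its last coordinate. Fix any $S\ni i$ and solve the ridge regression
$$
\min_{\gamma,\gamma'}\ \Big\|w_i-\sum_{j\in S}\gamma_j\hat m_j-\sum_{j\in S\setminus\{i\}}\gamma_j'w_j\Big\|^2+\omega^{-5/4}\big(\|\gamma\|^2+\|\gamma'\|^2\big). \tag{5}
$$
The estimate of $\tilde w_i$ is $\hat\gamma_i\hat v_i$.

---

**Algorithm 1** LoRA estimation with corner moments

**Require:** $(W_\ell)$, $r$, $K$, $(\omega_\ell)$, the sample.

1. For $\ell=1,\dots,L-1$, compute (3)–(5) and stack the rows $\hat\gamma_i\hat v_i$ as $(\widehat W_\ell,\hat b_\ell)$. Set $\widehat\Delta_\ell=\mathcal R_r(\widehat W_\ell-W_\ell)$ and compute $\hat h^\ell$.
2. Regress $Y$ on $(\hat h^{L-1},1)$ by least squares to get $(\widehat W_L,\hat b_L)$. Set $\widehat\Delta_L=\mathcal R_r(\widehat W_L-W_L)$.
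3. **Return** the network $\hat f$ with parameters $(W_\ell+\widehat\Delta_\ell,\hat b_\ell)_{\ell\le L}$.

---

No density or score is evaluated. The pre-trained weights reduce the search for a useful frequency from $k_{\ell-1}$ dimensions to $r+1$.

## 4 Theoretical Analysis

The constants $k_*,C_0,C_1$ below depend only on $(L,r)$. Given an accuracy $\varepsilon\in(0,1)$, we use
$$
K=\Gamma^{C_1},\qquad\omega_{L-1}=(\Gamma/\varepsilon)^{C_0},\qquad\omega_{\ell-1}=\omega_\ell^{4s+6}. \tag{6}
$$

**Assumption 4.1** (Inputs and noise). *$X=X_0+\zeta/\Gamma$, where $\zeta$ is standard Gaussian and $X_0,\zeta,\epsilon,G$ are independent. The noise has mean zero. For all $p\ge1$, the $L^p$ norms of $\|X_0\|$ and $\|\epsilon\|$ are at most $p\Gamma$.*

**Assumption 4.2** (Transversal prior). *The widths $k_0,\dots,k_{L-1}$ are at least $k_*$. For all diagonal matrices $D_m$ with diagonal entries in $\{\alpha,1\}$, any $k_*$ rows chosen from the matrices*
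$$
W_1,\quad W_2D_1W_1,\quad\dots,\quad W_{L-1}D_{L-2}\cdots D_1W_1
$$
*form a matrix with least singular value at least $1/\Gamma$.*

For $t>0$, define
$$\nu_{S,t}(Q)=(2t)^{-s}\,\mathbb E\big[Q\,\mathbf 1\{\|z_S\|_\infty\le t\}\big].$$
Call $S$ *visible at scale $t$* if $\nu_{S,t}((v\cdot u)^2)\ge1/\Gamma$ for every unit vector $v\perp\mathcal W_S$.

**Assumption 4.3** (Visible corners). *Each neuron of each hidden layer $\ell$ is the only common element of two sets that are visible at scale $1/\omega_\ell$. The second moment matrix of $(h^{L-1},1)$ is at least $I/\Gamma$.*

Assumption 4.1 covers Gaussians, Gaussian mixtures, and any bounded law with a little Gaussian noise added. Assumption 4.2 concerns the prior alone. For $L=2$ it asks that $W_1$ have a constant robust Kruskal rank, and it allows overcomplete layers. It holds with finite $\Gamma$ for almost every prior with widths at least $k_*$. Assumption 4.3 asks that the features be non-degenerate near some corners. It involves only non-negative quantities, so it does not assume that any signed moment is non-zero.

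**Theorem 4.1** (Excess risk and estimation consistency). *For every $L\ge2$ and $r\ge1$ there are constants $k_*,C_0,C_1,C$ with the following property. Suppose Assumptions 2.1, 4.1 and 4.2 hold and $n\ge(\Gamma/\varepsilon)^C$. Outside an event of probability at most $1/\Gamma$ over $G$ and the sample, Assumption 4.3 implies*
$$
\mathbb E\|\hat f(X)-z^L\|^2\le\varepsilon^2,\qquad
\max_{\ell\le L}\Big(\|\widehat\Delta_\ell-\Delta_\ell\|_F+\|\hat b_\ell-b_\ell\|\Big)\le\varepsilon.
$$
*Algorithm 1 uses at most $n(\Gamma/\varepsilon)^C$ real arithmetic operations.*

There is no bias term. The noise level and the size of the adapters enter only through $\Gamma$, so neither has to be small. For many architectures, visibility is automatic once $\Gamma$ is large enough.

**Corollary 1.** *Suppose Assumptions 4.1 and 4.2 hold for some $\Gamma$, and $W_1,\dots,W_{L-2}$ have full row rank. Algorithm 1 can be tuned using only $(n,L,r)$ so that, for Lebesgue-almost every $\theta$,*
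$$
\max_\ell\|\widehat\Delta_\ell-\Delta_\ell\|_F=O(n^{-\kappa})\quad\text{almost surely},
$$
*where $\kappa>0$ depends only on $(L,r)$.*

For $L=2$ the row-rank condition is empty. Thus two-layer ReLU LoRA has a consistent non-iterative estimator that needs neither projection adaptation nor a known score. At every depth, the last hidden layer may be arbitrarily wide.

## 5 A High-Dimensional Example

The exponents in Theorem 4.1 are too large for meaningful numerical experiments. We instead verify that $\Gamma$ is polynomial in a standard high-dimensional model.

**Proposition 5.1.** *Fix $L$, $r$, $\alpha\in(0,1)$ and $B>0$. Let $k_0=\dots=k_{L-1}=k$, $k_L=1$, $X\sim\mathcal N(0,I_k)$ and $\epsilon\sim\mathcal N(0,1)$. Draw the entries of $W_\ell,V_\ell,b_\ell$ from $\mathcal N(0,1/k)$ and those of $U_\ell$ from $\mathcal N(0,1)$, all independently. With probability $1-o(1)$, the assumptions hold with $\Gamma=k^{O(1)}$ and $\varepsilon=k^{-B}$. Hence Algorithm 1 recovers all adapters to accuracy $k^{-B}$ in time $k^{O(1)}$.*

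Here $\|\Delta_\ell\|_F$ and $\|W_\ell\|_F$ have the same order. A typical neuron in every layer turns through a constant angle, so the example lies outside the kernel regime.

## 6 Discussions

At fixed depth and rank, all adapters of a network can be estimated in polynomial time without backpropagation, score functions or a projection assumption. The result concerns what is possible in polynomial time and is not a practical procedure: $C$ and $k_*$ grow rapidly with $L$ and $r$. It covers generic adapters and says nothing about a prescribed exceptional one, such as an exact projection. For $L>2$, the proof uses $\alpha>0$ to carry the corner signal through the upper layers. The parametric rate, deep ReLU networks, and polynomial dependence on depth or rank are not addressed here.

# A Appendix

## A.1 Proof of Theorems

**Notations:** For a hidden layer $\ell$, write
$$\omega=\omega_\ell,\qquad\Lambda=\omega^{1/A},\qquad\rho=\Lambda^{-1/(8s+4)}.$$
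The constants are chosen in this order:

1. $C_1$, in A.1.2;
2. $A\ge32$, by an explicit recursion in A.1.5;
3. $m_*$ and $k_*$, in A.1.3;
4. $C_0$.

The exponents hidden in $\lesssim$ never depend on $C_0$. By taking $C_0$ large, we may therefore bound each of the finitely many factors $\lesssim1$ below by any fixed positive power of $\omega$.

For a set $S$ and a vector $c$ with $1\le|c_j|\le K$, put
$$
\mathcal L(Q)=\prod_{j\in S}(\mathrm i\omega c_j)^2\,\mathbb E\big[Qe^{\mathrm i\omega c\cdot z_S}\big],\qquad\nu=\nu_{S,1/\omega}.
$$
Let $M_{S,c,p}$ be the matrix in (3) with the true features and with $\mathbb E$ in place of $\widehat{\mathbb E}$. We set $a'(0)=1$.

We use two elementary facts.

**(F1)** Suppose the covariance of a Gaussian vector has $N$ eigenvalues at least $\sigma^2$. Then the vector lies within $\eta$ of a fixed subspace of dimension $N'<N$ with probability at most $(\eta/\sigma)^{N-N'}$. This follows by projecting off the subspace and using eigenvalue interlacing.

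**(F2)** For a bounded number of vectors of norm $\lesssim1$, the least singular value is $\gtrsim$ the product of their Gram–Schmidt lengths. This holds because that product equals the product of the singular values.

### A.1.1 Lemma 3.1

**Proof:** For $s=1$, two integrations by parts give
$$
(\mathrm i\lambda)^2\int Fe^{\mathrm i\lambda z}=F'(0+)-F'(0-)+\int F''e^{\mathrm i\lambda z},\qquad F'(0+)-F'(0-)=-\int F''.
$$
A derivative in some of the variables remains continuous across the coordinate hyperplanes of the others. We can therefore apply this one variable at a time. With $F^{(2)}=\partial_1^2\cdots\partial_s^2F$,
$$
\prod_j(\mathrm i\lambda_j)^2\int Fe^{\mathrm i\lambda\cdot z}=\int F^{(2)}\prod_j(e^{\mathrm i\lambda_jz_j}-1),\qquad\mathcal J(F)=(-1)^s\int F^{(2)}.
$$
Expand the product. Its constant term gives $\mathcal J(F)$. Every other term oscillates in some $z_j$ and is at most $2\|F\|_*/\omega$, because $|\int_0^\infty ge^{\mathrm i\lambda z}|\le2|\lambda|^{-1}\int_0^\infty|g'|$.

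Next, $\partial_1\cdots\partial_s(z_jF_\varsigma)(0)=(\prod_{j'\ne j}\partial_{j'})F_\varsigma(0)$. By continuity across $z_j=0$, this does not depend on $\varsigma_j$, so $\mathcal J(z_jF)=0$. In the last identity, all $s$ derivatives must fall on $(\sum_ja(z_j))^s$. This gives $s!F(0)\sum_\varsigma\prod_j\varsigma_ja'(\varsigma_j)=s!(1-\alpha)^sF(0)$. ∎

### A.1.2 Lemma A.1.2

*There is an event $\mathcal E_0$ of probability at least $1-1/(4\Gamma)$ on which the following hold.*

*(a) $\|\theta\|\lesssim1$, and $|(U_m)_{11}|\gtrsim1$ for all $m$.*

*(b) Each $S$ in each hidden layer $\ell$ has a vector $c^S$, depending only on $U_\ell$, that satisfies (2) and $1\le|c_j^S|\le K$.*

*(c) For each set $T$ of at most $2s$ neurons in a hidden layer $\ell$, and all $\gamma\in\mathbb R^T$,*
$$\operatorname{dist}\Big(\sum_{j\in T}\gamma_jw_j,\operatorname{Col}(V_\ell)\Big)\gtrsim\|\gamma\|.$$
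*Consequently $\|\sum_{j\in T}\gamma_j\tilde w_j\|\gtrsim\|\gamma\|$.*

**Proof:** Part (a) follows from Markov's inequality and (F1).

For (b), apply (F1) to successive rows of $U_\ell$ and take a union bound. All $r\times r$ minors of $U_\ell$ then have modulus between $\Gamma^{-C}$ and $\Gamma^C$. Take the signed minors of the rows in $S$, and divide by the smallest modulus. This defines $c^S$ and fixes $C_1$.

For (c), Assumption 4.2 and $\|W_m\|_{op}\le\Gamma$ show that $(w_j)_{j\in T}$ has least singular value $\gtrsim1$. By (F1) and a union bound, each column of $V_\ell$ is at distance $\gtrsim1$ from the span of these rows and the preceding columns. Apply (F2). The last claim follows because $w_j^*-w_j\in\operatorname{Col}(V_\ell)$. ∎

### A.1.3 Lemma A.1.3

Since $\rho<1/\Gamma$, we can write $X=X'+\rho\xi$, where $\xi$ is standard Gaussian and independent of $X'$. Index the hidden neurons of all layers by $j$, and let $g_j(x)=\nabla z_j(x)$, computed by the chain rule. Call $j$ *unstable* at $x$ if $|z_j(x)|\le\sqrt\rho$.

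*There are constants $m_*,k_*$ and an event $\mathcal E_\ell$ with $\mathbb P(\mathcal E_\ell^c)\lesssim1/\omega$ such that the following holds on $\mathcal E_0\cap\mathcal E_\ell$. Outside a set of $X'$-probability at most $\omega^{-4s-4}$, every $x$ is good, meaning:*

*(a) at most $m_*$ neurons are unstable at $x$;*

*(b) for each set $T$ of at most $m_*+s+1$ hidden neurons, the distance of $\sum_{j\in T}\gamma_jg_j(x)$ from the span of the gradients of the coordinates of $V_\ell^Th^{\ell-1}$ is $\gtrsim\rho\|\gamma\|$.*

**Proof:** Fix $x$ and take probabilities over $\theta$. Expose the biases in order of layers. Any given $m_*$ neurons are all unstable with probability at most $(\Gamma\sqrt\rho)^{m_*}$. Choose $m_*$ so that $\rho^{m_*/2}\le\omega^{-4s-5}$. Then (a) fails with probability $\lesssim\omega^{-4s-5}$.

For (b), let $D_m=\operatorname{diag}(a'(z^m(x)))$. Starting from $J_0=J_0^\circ=I$, define
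$$J_m=D_m(W_m+\Delta_m)J_{m-1},\qquad J_m^\circ=D_mW_mJ_{m-1}^\circ.$$
For a neuron $j$ of layer $m$, let $g_j^\circ$ be the corresponding row of $W_mJ_{m-1}^\circ$. Call the rows of $V_m^TJ_{m-1}^\circ$, for $m<L$, *adapter vectors*, and let $\mathcal A$ be their span. We have
$$
(W_m+\Delta_m)J_{m-1}-W_mJ_{m-1}^\circ=(W_m+\Delta_m)(J_{m-1}-J_{m-1}^\circ)+U_mV_m^TJ_{m-1}^\circ.
$$
By induction, $\mathcal A$ contains every $g_j-g_j^\circ$ and every row of $V_\ell^TJ_{\ell-1}$. It therefore suffices to show that $(g_j^\circ)_{j\in T}$ and the adapter vectors together have least singular value $\gtrsim\rho$.

Condition on all $U_m$ and $b_m$, and then reveal $V_m^Th^{m-1}(x)$ for $m=1,2,\dots$ in turn. This determines the forward pass, and hence all $J_m^\circ$ and $g_j^\circ$. The columns of the matrices $V_m$ remain independent Gaussians, with covariance $\tau^2I$ on $h^{m-1}(x)^\perp$.

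By Assumption 4.2, the $k_*$-th singular value of $J_{m-1}^\circ$ is $\gtrsim1$ for $m<L$. So the adapter vectors are conditionally independent Gaussians, each with $k_*-1$ covariance eigenvalues $\gtrsim1$. Put $\eta=\rho^{1/(rL)}$, and choose $k_*\ge2(m_*+s+rL+2)$ so that $\eta^{k_*/2}\le\omega^{-4s-5}$.

By (F1) and a union bound over $T$, outside probability $\lesssim\omega^{-4s-5}$, each adapter vector is at distance at least $\eta$ from the span of $(g_j^\circ)_{j\in T}$ and the preceding adapter vectors. The family $(g_j^\circ)_{j\in T}$ has least singular value at least $1/\Gamma$ by Assumption 4.2. On $\mathcal E_0$, (F2) now gives the required bound $\gtrsim\eta^{rL}=\rho$.

Finally, integrate over $X'$ and apply Markov's inequality in $\theta$. ∎

### A.1.4 Lemma A.1.4

Call $Q$ *admissible* if
$$Q=\chi(z_{j_0},V_\ell^Th^{\ell-1})\,\psi(h^0,\dots,h^{L-1}),$$
where:

- $j_0$ is a hidden neuron above layer $\ell$, or that argument is absent;
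- $\chi$ is measurable and $|\chi(z,\cdot)|\lesssim(1+|z|)^{s+L}$;
- $\psi$ is a polynomial of degree at most $d_\ell+s+L$ with coefficients $\lesssim1$.

Put $Z_0=\sum_{j\in S}h_j^\ell$.

*On $\mathcal E_0\cap\mathcal E_\ell$, for all $S$, $c$, admissible $Q$ and $j\in S$,*
$$
|\mathcal L(Q)|+|\nu(Q)|\lesssim\sqrt\Lambda, \tag{7}
$$
$$
|\mathcal L(z_jQ)|\lesssim\sqrt\Lambda/\omega, \tag{8}
$$
$$
\big|\mathcal L(Z_0^sQ)-s!(1-\alpha)^s\nu(Q)\big|\lesssim\sqrt\Lambda/\omega. \tag{9}
$$

**Proof:** *Freezing the stable neurons.* Condition on a good value $X'=x$. Let $T_-$ be the set of unstable neurons below layer $\ell$. Let $T$ consist of $S$, $j_0$, and the unstable neurons in layers $\ge\ell$. In the *frozen network*, each neuron $j\notin T_-\cup T$ uses the linear activation $z\mapsto a'(z_j(x))z$.

If $\|\xi\|\le\rho^{-1/4}$, each pre-activation moves by $\lesssim\rho^{3/4}$, hence by less than $\sqrt\rho$. The frozen and true networks then agree at $x+\rho\xi$. By Markov's inequality, $\mathbb P(\|\xi\|>\rho^{-1/4})\lesssim\rho^{m_*/2}$. All units of both networks have size $\lesssim1+\|x\|+\|\xi\|$.

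By Cauchy–Schwarz, discarding the bad $x$ and passing to the frozen network changes each of the values of $\mathcal L$ and $\nu$ in (7)–(9) by $\lesssim\omega^{2s}\omega^{-2s-2}$. We make this replacement.

*Changing variables.* Put $e_j(z)=a(z)-a'(z_j(x))z$. Every unit $y$ of the frozen network satisfies
$$
y(x+\rho\xi)=y(x)+\rho\nabla y(x)\cdot\xi+\sum_{j\in T_-\cup T}B_{yj}\,e_j(z_j), \tag{10}
$$
where $|B_{yj}|\lesssim1$, and $B_{yj}=0$ unless $y$ is the activation of $j$ or lies in a later layer.

Let $\mathcal N$ be spanned by $(g_j)_{j\in T_-}$ and the gradients of $V_\ell^Th^{\ell-1}$ at $x$. Write $\xi=\xi_1+\xi_2$, where $\xi_1$ is the projection of $\xi$ on $\operatorname{span}\{P_{\mathcal N}^\perp g_j:j\in T\}$. Condition on $\xi_2$. By (10) and induction over layers, $z_{T_-}$ and $V_\ell^Th^{\ell-1}$ are now constant.

Identify $\xi_1$ with a standard Gaussian vector in $\mathbb R^{|T|}$. Then
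$$z_T=\text{const}+\rho\,\mathsf G\xi_1+B\,e(z_T).$$
Here $B$ is strictly triangular, and $\sigma_{\min}(\mathsf G)\gtrsim\rho$ by Lemma A.1.3(b) applied to $T_-\cup T$. Solving for $\xi_1$ gives a homeomorphism $\xi_1=\Xi(z_T)$. It is affine on each orthant, has slope $\lesssim\rho^{-2}$, and has the same Jacobian determinant $\det(\rho\mathsf G)^{-1}$ on every orthant. By (10), the frozen activations are also continuous and orthant-wise affine in $z_T$, with slopes $\lesssim\rho^{-2}$.

*Applying the corner identity.* Let $\varphi$ be the standard Gaussian density. The $Q$-weighted conditional density of $z_T$ is
$$F=\chi\,\psi\,\varphi(\Xi(z_T))/|\det(\rho\mathsf G)|.$$
Fix $z_{T\setminus S}$. Then $\chi$ is constant, and $F$ is a regular function of $z_S$. Each derivative of order at most $2s+1$ has modulus
$$\lesssim\rho^{-2(2s+1)}(1+\|x\|+\|\xi\|)^{C}\,\varphi(\Xi(z_T))/|\det(\rho\mathsf G)|.$$
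Integrate over $z_{T\setminus S}$ and average over $(x,\xi_2)$. The resulting integral of $\|F\|_*$ is $\lesssim\rho^{-2(2s+1)}=\sqrt\Lambda$. The same bound holds for $z_jF$ and $Z_0^sF$.

On an orthant, a Schwartz function $g$ satisfies $\sup|g|\le\int|\partial_1\cdots\partial_sg|$. Hence $|F|\le\|F\|_*$, and the mean of $F$ over $[-1/\omega,1/\omega]^s$ is within $s\|F\|_*/\omega$ of $F(0)$. Apply Lemma 3.1 to $F$, $z_jF$ and $Z_0^sF$ with $\lambda=\omega c$, and integrate. This gives (7)–(9). ∎

### A.1.5 Lemma A.1.5

*For a suitable $A=A(L,r)$, the following holds on $\mathcal E_0\cap\mathcal E_\ell$ outside an event of probability $\lesssim1/\Lambda$. For every $S$ visible at scale $1/\omega$ and every unit $v\perp\mathcal W_S$,*
$$\max_p\|v^TM_{S,c^S,p}\|\ge\omega^{-1/4}.$$

**Proof:** By (9), the variable $Z_0^s$ puts a positive weight on the corner. We transfer a lower bound from $Z_0$ to $Y_1$, one layer at a time.

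Fix $S$ and take $c=c^S$. The functionals $\mathcal L$ and $\nu$ depend only on layers $\le\ell$. Fix these layers and assume $\nu(1)\le\Lambda$, as guaranteed by (7).

For a homogeneous polynomial $\pi$ of degree $d\le d_\ell$ on $\mathbb R^{k_{\ell-1}+1}$, let $\|\pi\|$ be the least Frobenius norm of a tensor representing it. This norm is submultiplicative. Put
$$
N(Q,\pi)=\big\|\mathcal L\big(Q\,\pi(u)\,u^{\otimes(d_\ell-d)}\big)\big\|_F,\qquad N(Q)=N(Q,1).
$$
This is a seminorm in each argument, and Cauchy–Schwarz gives
$$N(Q,\pi\pi')\le\|\pi'\|\,N(Q,\pi). \tag{11}$$
For even $d$, let
$$\mathcal C_d=\{\pi\text{ homogeneous of degree }d:\ \pi\ge0,\ \|\pi\|\le1,\ \nu(\pi(u))\ge\Lambda^{1-d}\}.$$
This set is closed and convex. Jensen's inequality gives $\nu(\pi^q)\ge\nu(\pi)^q/\nu(1)^{q-1}$, so $\pi\in\mathcal C_d$ implies $\pi^q\in\mathcal C_{qd}$.

Call a function $Z$ of $(X,\epsilon)$ with finite moments *$(P,d,\beta)$-faithful* if
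$$\max_{s\le p\le P}N(Z^p,\pi)\ge\beta\qquad\text{for all }\pi\in\mathcal C_d.$$
Below, $0<\beta\le1$, $n_0=s+L$ and $P<n_0$.

*An averaging inequality.* Let $Z_t$ be either $Z'+tZ$ or $a(Z+t)$, where the real parameter $t$ is random. Let $\mathcal B$ be a set of positive probability on which $Z_t$ is not $(P',d,\beta')$-faithful. For $t\in\mathcal B$, choose $\pi_t\in\mathcal C_d$ with $N(Z_t^p,\pi_t)<\beta'$ for all $s\le p\le P'$. By continuity, each choice works in a neighbourhood of $t$, so $\pi_t$ can be taken measurable.

Draw $t_1,\dots,t_q$ independently, conditioned on $\mathcal B$, and put $\Pi=\prod_i\pi_{t_i}$. Then $\mathbb E_t\Pi=(\mathbb E_t\pi_{t_1})^q\in\mathcal C_{qd}$. So if $Z$ is $(P,qd,\beta)$-faithful, some $p\in[s,P]$ satisfies
$$\beta\le\mathbb E_t\,N(Z^p,\Pi). \tag{12}$$
On the other hand, (11) gives $N(Z_{t_i}^{p'},\Pi)<\beta'$ for all $i$ and all $p'\in[s,P']$.

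**Step 1: a linear map.** *Suppose $Z$ is $(P,n_0d,\beta)$-faithful, $N(Z^p)\le\Lambda$ for $s\le p\le P$, and $t$ has density at most $\Lambda$. Put $\eta=\beta\Lambda^{-4}$. Then $Z'+tZ$ is $(P,d,\eta^{n_0})$-faithful with probability at least $1-1/\Lambda$.*

Suppose not, and use (12) with $q=n_0$. The conditioned $t_i$ have density at most $\Lambda^2$, so two of them are within $\eta$ with probability at most $n_0^2\eta\Lambda^2$. On that event we use $N(Z^p,\Pi)\le\Lambda$. Off that event, the interpolation identity
$$Z^p=\sum_{i=1}^{p+1}\frac{(Z'+t_iZ)^p}{\prod_{i'\le p+1,\,i'\ne i}(t_i-t_{i'})}$$
gives $N(Z^p,\Pi)\le n_0\eta$. Hence $\beta\le n_0\eta+n_0^2\eta\Lambda^3<\beta$, a contradiction.

**Step 2: an activation.** *Suppose $Z$ is $(P,2d,\beta)$-faithful. Suppose also that $N(\chi(Z+y))\le\Lambda$ for all $|y|\le1$, all $s\le p\le P$, and $\chi\in\{z^p,(a^p)',(a^{p+1})''\}$. Put $\eta=\beta\Lambda^{-4}$ and let $t\sim\mathcal N(0,\eta^2)$. Then $a(Z+t)$ is $(P+1,d,\eta^3)$-faithful with probability at least $1-2/\Lambda$.*

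Checking the two half-lines shows that
$$
z^p=\kappa_1a(z)^p+\kappa_2\frac{(a^{p+1})'(z)}{p+1},\qquad\kappa_1=\frac{\alpha^{-p}-\alpha}{1-\alpha},\quad\kappa_2=\frac{1-\alpha^{-p}}{1-\alpha}.
$$
This step is used only when $L>2$, so $|\kappa_1|+|\kappa_2|\le\Lambda$.

Suppose the claim fails. By Chebyshev's inequality, we can take $\mathcal B\subset[-\eta\Lambda,\eta\Lambda]$ with probability at least $1/\Lambda$. Use (12) with $q=2$, and write
$$
Z^p=\kappa_1a(Z+t_1)^p+\kappa_2\frac{a(Z+t_1)^{p+1}-a(Z+t_2)^{p+1}}{(p+1)(t_1-t_2)}+R.
$$
By the fundamental theorem of calculus and the bounds on $(a^p)'$ and $(a^{p+1})''$, we have $N(R)\le\Lambda^2\max_i|t_i|\le\Lambda^3\eta$.

If $|t_1-t_2|\ge\eta^2$, it follows that $N(Z^p,\Pi)\le\Lambda\eta+\Lambda^3\eta$. The conditioned density is at most $\Lambda/\eta$, so $|t_1-t_2|<\eta^2$ has probability at most $2\Lambda\eta$. On that event we use $N(Z^p,\Pi)\le\Lambda$. Hence $\beta\le4\Lambda^3\eta<\beta$, a contradiction.

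**Step 3: from the corner to the output.** For $\pi\in\mathcal C_{d_\ell}$, (9) gives
$$N(Z_0^s,\pi)\ge(1-\alpha)^s\Lambda^{1-d_\ell}-\Lambda/\omega\ge\Lambda^{-d_\ell},$$
provided $A\ge4d_\ell$. So $Z_0$ is $(s,d_\ell,\Lambda^{-d_\ell})$-faithful.

Proceed through $m=\ell+1,\dots,L$. The current faithful variable is $Z=e\cdot h^{m-1}$, where $e=\mathbf 1_S$ for $m=\ell+1$, and $e$ is the first basis vector afterwards. Write the first column of $V_m$ as $t_0e$ plus its independent component orthogonal to $e$. Put $t=(U_m)_{11}t_0$. Given $U_m$ with $|(U_m)_{11}|\gtrsim1$, the density of $t$ is at most $\Lambda$.

- If $m<L$, split off from $b_{m,1}$ an independent centred Gaussian $t'$ with the variance required in Step 2, which is less than $\tau^2$. Then $z_1^m=Z'+tZ+t'$, where $Z$ and $Z'$ involve neither $t$ nor $t'$. Step 1 applied to $t$, followed by Step 2 applied to $t'$, makes $h_1^m$ faithful.
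- If $m=L$, then $Y_1=Z'+tZ$, with the noise included in $Z'$. Step 1 makes $Y_1$ faithful.

In each application we condition on all other randomness in layers $\le m$. We do not condition on $\mathcal E_0\cap\mathcal E_\ell$. The hypotheses of a step do not involve its own random parameter. So the event that its hypotheses hold and its conclusion fails has probability at most $2/\Lambda$. On $\mathcal E_0\cap\mathcal E_\ell$, the required upper bounds on $N$ follow from (7) whenever $|t'|\le1$, and $\mathbb P(|t'|>1)\le1/\Lambda$. A union bound over steps and sets $S$ costs $\lesssim1/\Lambda$.

There are $L-\ell$ linear steps and $L-\ell-1$ activation steps. The degree falls from $d_\ell=(2n_0)^{L-\ell}$ to $2$, and $P$ ends at most $s+L-2$. Write $\beta=\Lambda^{-b}$. The exponent starts at $b=d_\ell$, and the two steps replace it by $n_0(b+4)$ and $3(b+4)$ respectively. Define $A$ as four times the largest final value over $\ell$. It depends only on $(L,r)$, and $A\ge4d_\ell\ge32$.

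Thus $Y_1$ is $(s+L-2,2,\omega^{-1/4})$-faithful. If $S$ is visible and $v\perp\mathcal W_S$ is a unit vector, then $(v\cdot u)^2\in\mathcal C_2$. By (2) and (11),
$$\|v^TM_{S,c^S,p}\|=N(Y_1^p,v\cdot u)\ge N\big(Y_1^p,(v\cdot u)^2\big),$$
and the right side is at least $\omega^{-1/4}$ for some $p$. ∎

### A.1.6 Theorem 4.1

**Proof:** The events of Lemmas A.1.2, A.1.3 and A.1.5 hold for all hidden layers with probability at least $1-1/(2\Gamma)$. Fix such a $\theta$ satisfying Assumption 4.3.

*Sampling.* When computed with the true features, each entry of $\widehat M_{S,c,p}$ has variance $\lesssim\omega^{4s}/n$. There are $\omega^{O(1)}$ entries over all $(S,c,p)$. Let $n$ be a sufficiently large power of $\omega_1$. By Chebyshev's and Markov's inequalities, with probability at least $1-1/(2\Gamma)$:

- all these matrices are within $1/\omega$ of their means in Frobenius norm;
- for $u=(h^{L-1},1)$, the matrices $\widehat{\mathbb E}[uu^T]$ and $\widehat{\mathbb E}[\epsilon u^T]$ are within $1/\omega_1$ of their means;
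- the sample moments of $\|X\|$ and $\|\epsilon\|$, up to the fixed order needed, are $\lesssim1$.

We show by induction that the parameters of hidden layer $\ell$ are estimated within $\omega_\ell^{-1/2}$.

By (6) and the induction hypothesis, $\|\hat h-h^{\ell-1}\|\lesssim\omega^{-2s-3}(1+\|X\|)$. The summands in (3) are Lipschitz in the features and in $c$, with constant $\lesssim\omega^{2s+1}$ times a fixed polynomial in $\|X\|$ and $\|\epsilon\|$. Therefore
$$\|\widehat M_{S,c,p}-M_{S,c,p}\|_F\le2/\omega$$
on the grid. Likewise, rounding $c^S$ to the grid changes $M_{S,c^S,p}$ by at most $1/\omega$. These perturbation bounds hold sample by sample, so no sample splitting is needed.

For real $v$, write $\|v\|_{S,c}^2=v^T\widehat H_{S,c}v=\sum_p\|v^T\widehat M_{S,c,p}\|^2$.

*The true neurons are nearly null for every $c$.* The phase $\sum_jc_jw_j\cdot h^{\ell-1}$ differs from $c\cdot z_S$ by an affine function of $V_\ell^Th^{\ell-1}$. Also, $\mathbb E[Y_1^p\mid X]$ is a polynomial in $h^{L-1}$. So for $j\in S$, each entry of $\tilde w_j^TM_{S,c,p}$ equals $\mathcal L(z_jQ)$ for an admissible $Q$. By (8) and Lemma A.1.2(c),
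$$\|v\|_{S,c}\le\omega^{-7/8}\|v\|\qquad\text{for all }S,\text{ all grid points }c,\text{ and all }v\in\mathcal W_S. \tag{13}$$

*Visible corners have no other null vectors.* Let $S$ be visible. By Lemma A.1.5, the grid point $c$ nearest to $c^S$ has $\|v\|_{S,c}\ge\omega^{-1/4}/2$ for all unit $v\perp\mathcal W_S$. By the Courant–Fischer theorem and the choice of $\hat c_S$, every $(s+1)$-dimensional subspace contains a unit vector with $\|\cdot\|_{S,\hat c_S}\ge\omega^{-1/4}/2$. Apply this to $\mathcal W_S\oplus\mathbb Rv$ and use (13). We obtain
$$\|v\|_{S,\hat c_S}\ge\tfrac14\omega^{-1/4}\|v\|\qquad\text{for all }v\perp\mathcal W_S. \tag{14}$$

*Directions.* Comparing $\hat v_i$ with $\tilde w_i/\|\tilde w_i\|$ in (4), and using (13), gives $\|\hat v_i\|_{S,\hat c_S}\lesssim\omega^{-7/8}$ for all $S\ni i$. Put $\eta=\omega^{-5/8}$, and take visible sets with $S\cap S'=\{i\}$. By (13) and (14), $\hat v_i$ is within $\lesssim\eta$ of both $\mathcal W_S$ and $\mathcal W_{S'}$. Lemma A.1.2(c), applied to $S\cup S'$, now gives
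$$\|\hat v_i-\tilde w_i/\mu_i\|\lesssim\eta\qquad\text{for some }\mu_i=\pm\|\tilde w_i\|.$$

*Signs and scales.* Let $S$ be the set used in (5) and $c=c^S$. By (2), the choice $\gamma_j=\mu_jc_j/c_i$, $\gamma_j'=-c_j/c_i$ has objective value $\lesssim\eta^2$. So the minimizer has norm $\lesssim1$, and
$$\Big\|w_i-\sum_{j\in S}\frac{\hat\gamma_j}{\mu_j}w_j^*-\sum_{j\in S\setminus\{i\}}\hat\gamma_j'w_j\Big\|\lesssim\eta.$$
Modulo $\operatorname{Col}(V_\ell)$, this vector is a combination of $(w_j)_{j\in S}$ in which $w_i$ has coefficient $1-\hat\gamma_i/\mu_i$. By Lemma A.1.2(c), that coefficient is $\lesssim\eta$. Hence $\|\hat\gamma_i\hat v_i-\tilde w_i\|\lesssim\eta$. Rank truncation at most doubles the Frobenius error, so the error of layer $\ell$ is at most $\omega^{-1/2}$. This completes the induction.

*The output layer.* For $\hat u=(\hat h^{L-1},1)$, we have
$$\widehat{\mathbb E}[\hat u\hat u^T]\succeq\frac I{2\Gamma},\qquad\Big\|\widehat{\mathbb E}\big[\big(Y-(W_L+\Delta_L,\,b_L)\hat u\big)\hat u^T\big]\Big\|_F\lesssim\omega_{L-1}^{-1/2}.$$
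So the least-squares error is $\lesssim\omega_{L-1}^{-1/2}$. Propagating the errors through the network gives
$$\|\hat f(X)-z^L\|\lesssim\omega_{L-1}^{-1/2}(1+\|X\|).$$
Both bounds of the theorem follow from (6) for large $C_0$. The number of sets, the grid size and the matrix dimensions are all $(\Gamma/\varepsilon)^{O(1)}$, which gives the running time. ∎

### A.1.7 Corollary 1

**Proof:** Take $\bar\theta=0$ and $\tau=1$. Almost surely, $W_m+\Delta_m$ is surjective for $m\le L-2$, because some maximal minor is a non-zero polynomial in $(U_m,V_m)$. Similarly, any $s$ adapted rows of a hidden layer are almost surely independent.

The law of $X$ dominates a positive multiple of Lebesgue measure on every ball. Surjective affine maps and bi-Lipschitz bijections preserve this property, so it holds for $h^0,\dots,h^{L-2}$.

For a unit $v\perp\mathcal W_S$, the affine function $v\cdot u$ does not vanish identically on the flat $\{z_S=0\}\subset\mathbb R^{k_{\ell-1}}$. By compactness in $v$,
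$$\liminf_{t\to0}\ \min_v\ \nu_{S,t}((v\cdot u)^2)>0.$$
The coordinates of $(h^{L-1},1)$ are linearly independent functions of $h^{L-2}$, since their kinks lie on distinct hyperplanes. So, almost surely, Assumption 4.3 holds for all large $\Gamma$. Assumptions 4.1 and 4.2 also hold for all large $\Gamma$.

Run the algorithm with $\Gamma=1/\varepsilon=2^j$ on the first $\lceil4^{Cj}\rceil$ observations, taking $j$ as large as $n$ permits. The exceptional probabilities $2^{-j}$ are summable. The Borel–Cantelli lemma and Fubini's theorem give the claim with $\kappa=1/(2C)$. ∎

### A.1.8 Lemma A.1.8

In the last two subsections, $k\to\infty$, and the constants $C,C'$ do not depend on $k$ or $t$.

*Let $\mathsf P$ be a law of $(h,\mu)\in\mathbb R^k\times\mathbb R^{s'}$ with $s'\le s$. Let $h^\perp$ be the component of $h$ orthogonal to a fixed unit vector $e$. Assume that, almost surely,*
$$\|h\|\le C\sqrt k,\qquad\|h^\perp\|\ge\sqrt k/C,\qquad\|\mu\|\le C.$$
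*Assume also that two independent draws satisfy $|h^\perp\cdot h'^\perp|\le k^{3/4}$ outside an event of superpolynomially small probability. Let $\mathsf G\in\mathbb R^{s'\times k}$ have independent $\mathcal N(0,1/k)$ entries, and let $k^{-O(1)}\le t\le1$. Then, with probability $1-O(k^{-s-1})$ over $\mathsf G$,*
$$\mathsf P(\|\mathsf Gh+\mu\|_\infty\le t)\ge k^{-C'}t^{s'}.$$

**Proof:** Condition on $\mathsf Ge$ and absorb $(h\cdot e)\mathsf Ge$ into $\mu$. With the stated probability, the new $\mu$ has norm $O(\sqrt{\log k})$. For a fixed draw $(h,\mu)$, the event $\|\mathsf Gh^\perp+\mu\|_\infty\le t$ then has $\mathsf G$-probability at least $2k^{-C'}t^{s'}$. Let $\Phi$ be its indicator divided by this probability. It suffices to show that $\mathbb E_{\mathsf P}\Phi\ge1/2$.

Take $m=5(s+1)$. For $2m$ independent draws from $\mathsf P$,
$$\mathbb E_{\mathsf G}(\mathbb E_{\mathsf P}\Phi-1)^{2m}=\mathbb E_{\mathsf P}\Theta,\qquad\Theta=\sum_{I\subset[2m]}(-1)^{|I|}\,\mathbb E_{\mathsf G}\prod_{i\in I}\Phi_i.$$
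Let $R$ be the Gram matrix of the normalized vectors $h_i^\perp$. The expectation indexed by $I$ is an average of the ratio between the $\mathcal N(0,R_I\otimes I_{s'})$ density and the standard density. The average is over a product of boxes within radius $O(\sqrt{\log k})$. With the boxes held fixed, $\Theta$ is therefore holomorphic and bounded as a function of the off-diagonal entries of $R$, on a polydisc of radius $1/(C\log k)$.

If all off-diagonal entries in one row vanish, the terms cancel in pairs. So every Taylor monomial of $\Theta$ involves all $2m$ indices, and has degree at least $m$. When the off-diagonal entries are $O(k^{-1/4})$, the Schwarz lemma gives $\Theta=O((k^{-1/4}\log k)^m)$. The remaining draws have superpolynomially small probability, and $|\Theta|\le k^{O(1)}$ on them. Markov's inequality completes the proof. ∎

### A.1.9 Proposition 5.1

**Proof:** Assumption 4.1 is immediate. Assumption 2.1 holds with $\tau=k^{-1/2}$ after conditioning on a component of each $U_m$ with variance $1-1/k$. With probability $1-o(1)$, for all $m<L$,
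$$
\|W_m\|_{op},\|V_m\|_{op},\|b_m\|\le3,\qquad\|U_m\|_{op}\le2\sqrt k,\qquad\sigma_{\min}(W_m),\ \sigma_{\min}(W_m+\Delta_m)\ge k^{-3}.
$$
The last bounds follow by applying (F1) to the distance of each row from the span of the others.

*Transversality.* Fix the matrices $D_m$. Given lower layers satisfying these bounds, a row of $W_mD_{m-1}\cdots W_1$ is Gaussian with covariance at least $k^{-C}I$. It is independent of the other rows from layers $\le m$. By (F1), it lies within $k^{-C'}$ of the span of any given $k_*$ of those rows with probability at most $k^{-(k-k_*)}$. A union bound over at most $2^{kL}(kL)^{k_*+1}$ choices, followed by (F2), proves Assumption 4.2.

*Mass near corners.* Let $h_\circ^m$ be the features computed with the same biases and no adapters. They are $O(1)$-Lipschitz in $X$ and have norm $O(1)$ at $X=0$.

For a fixed pair of inputs, each layer multiplies their distance by at least $\alpha/2$, with probability $1-o(1)$. By Fubini's theorem, with probability $1-o(1)$ the total variance of $h_\circ^m$ is at least $k/C$. Take $e$ along $\mathbb Eh_\circ^m$, or arbitrarily if this mean is zero. Then $(h_\circ^m)^\perp$ is centred. Gaussian concentration shows that $h_\circ^m$ satisfies the norm and inner-product bounds of Lemma A.1.8, with $k^{3/4}/2$ in place of $k^{3/4}$, outside probability $e^{-\sqrt k/C}$.

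Let
$$\Omega_m=\{x:\|V_j^Th^{j-1}(x)\|_\infty\le k^{-1/2}\text{ for all }j\le m\}.$$
On $\Omega_m$ we have $\|h^m-h_\circ^m\|=O(1)$. So Lemma A.1.8 applies to $h^m$ conditioned on any subset of $\Omega_m$ of probability at least $k^{-C}$, after removing a negligible set.

Applying it with $\mathsf G=V_{m+1}^T$ and $\mu=0$ shows inductively that $\mathbb P(X\in\Omega_m)\ge k^{-C}$. Now apply it on $\Omega_\ell$ with $h=h^{\ell-1}$, with $\mathsf G$ the rows $S$ of $W_\ell$, and with $\mu=(\Delta_\ell h+b_\ell)_S$. For $t=1/\omega_\ell$, a union bound gives, for all $S$,
$$\mathbb P\big(\|z_S\|_\infty\le t,\ \|h^{\ell-1}\|\le C\sqrt k\big)\ge k^{-C}t^s. \tag{15}$$

*A density bound.* Let $\mathsf B$ have $q\le s+1$ rows and $\sigma_{\min}(\mathsf B)\ge k^{-3}$. We claim that $\mathsf Bh^m(X)$ has density at most $k^C$ for $m<L$.

Its Jacobian has least singular value at least $k^{-C}$ almost everywhere. By the Cauchy–Binet formula, some $q\times q$ minor has modulus at least $k^{-C}$. Partition the input space according to the columns of such a minor, and fix the other input coordinates. On the resulting $q$-dimensional slice, the map has at most $(k+1)^{qL}$ affine pieces. A change of variables on each piece proves the claim.

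*Visibility.* Let $v\perp\mathcal W_S$ be a unit vector. Write
$$v=\sum_{j\in S}\beta_j\tilde w_j+(v',v''),\qquad v'\perp w_j^*\ \ (j\in S).$$
Then $\|\beta\|\le k^3$ and $\|(v',v'')\|\ge1$.

If $\|v'\|\le1/k$, then $|v\cdot u|\ge1/2$ on the event in (15), because $t\le1/\Gamma$ is small. Otherwise $(z_S,v'\cdot h^{\ell-1})$ has density at most $k^C$. So does $(z_S,v\cdot u)$, which is its image under a shear and a translation. Hence
$$\mathbb P(\|z_S\|_\infty\le t,\ |v\cdot u|\le\eta)\le k^Ct^s\eta.$$
Choose $\eta=k^{-C'}$ so that this is at most half of the bound in (15). In both cases, $\nu_{S,t}((v\cdot u)^2)\ge k^{-C}$, with an exponent independent of $t$.

The same argument with $S=\emptyset$ bounds the second moment matrix of $(h^{L-1},1)$ from below. So Assumption 4.3 holds with $\Gamma=k^{O(1)}$, and Theorem 4.1 applies. ∎
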